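\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathscr{X}}
\newcommand{\irr}{\mathit{irr}_{\mathsf{Comp}}}

\title{\bf A short proof of the characterization of the
compromise-based degree of irrationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petralia (2026) measures the irrationality of a choice function, defined on all nonempty subsets of a finite set, by the number of top alternatives that the decision maker must be allowed to demote. His main theorem characterizes each positive value of this index by a three-part condition on the violations of the Weak Axiom of Revealed Preference. I prove that theorem in three short paragraphs, from the definitions alone. The proof shows that the index is the least size of a set containing a chosen item of every violation, and that one part of the condition follows from the other two. It also identifies all the preferences that attain the index, and leads to an explicit lower bound on the fraction of choices whose index is maximal.
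\end{abstract}

\section*{Introduction}

A decision maker (DM) who is pulled between a ranking and its reverse, such as a diet and an appetite, may settle for something in between. \cite{Petralia2026} models this behavior by \textit{compromises}: in each menu, the DM maximizes an order obtained from her preference by demoting some number of her best items. The \textit{compromise-based degree of irrationality} of a choice is the smallest cap on that number which is compatible with the data.

The main theorem of that paper (Theorem~1) says that the degree equals $j\geq 1$ exactly when the choice violates the Weak Axiom of Revealed Preference (WARP) \textit{under constant nonreciprocal selection of $j$ items}. Its proof, the only earlier one I know, uses five auxiliary lemmas, three rearrangements of an optimal preference, and the extension of a revealed preference relation to a linear order.

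One construction is enough. Call a set of items a \textit{cover} if it contains at least one of the two items chosen in each violation of WARP. Put a cover on top, and rank the other items by letting the DM choose repeatedly among those not yet ranked. Here is an illustration.

\begin{example}[Data from \citealt{Petralia2026}, Example~4]\label{EX:cover}
Let $X=\{w,x,y,z\}$, with the chosen items underlined:
\[
\underline{w}xyz,\;\; w\underline{x}y,\;\; \underline{w}xz,\;\;
\underline{w}yz,\;\; x\underline{y}z,\;\; w\underline{x},\;\;
w\underline{y},\;\; \underline{w}z,\;\; x\underline{y},\;\;
x\underline{z},\;\; \underline{y}z.
\]
The pairs in which each item is sometimes chosen over the other are $wx$, $wy$, and $xy$. Thus $\{w,x\}$ is a smallest cover. Since $y$ is chosen from $yz$, the construction gives the preference $w,x,y,z$. This order explains every selection of $w$. Demoting one item gives $x,y,z,w$, which explains every selection of $x$. Demoting two gives $y,z,x,w$, which explains all the rest.
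\end{example}

My contribution is twofold. First, I prove Petralia's theorem in its original setting, a finite set of items with all menus observed, by showing that the degree is the size of a smallest cover. Second, I deduce sharper forms of his results on identification and on the prevalence of the maximal degree.

Section~\ref{SEC:prelim} fixes the notation, and Section~\ref{SEC:compromises} recalls the model. Section~\ref{SEC:degree} states the theorem and its consequences. Section~\ref{SEC:literature} compares the two proofs and credits the ideas I borrow. Section~\ref{SEC:conclusion} concludes. The proofs are in the Appendix, and they invoke no result from the literature.

\section{Preliminaries}\label{SEC:prelim}

Throughout, $X$ is a finite set of $n\geq 1$ \textit{items}, and $\X$ is the family of its nonempty subsets, or \textit{menus}. A \textit{choice} is a map $c\colon\X\to X$ with $c(A)\in A$ for every $A\in\X$. I write a strict linear order $\rhd$ on $X$ as a list $x_1,\dots,x_n$, from best to worst, and $\max(A,\rhd)$ is the first item of $A$ in the list.

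\begin{definition}
A \textit{reversal}, or violation of WARP, is a pair of menus $(A,B)$ with
\[
c(A)\in B,\qquad c(B)\in A,\qquad c(A)\neq c(B).
\]
The items $c(A)$ and $c(B)$ are its two \textit{picks}.
\end{definition}

\begin{definition}
A set $S\subseteq X$ is a \textit{cover} of $c$ if every reversal has at least one pick in $S$. The least size of a cover is denoted by $\tau(c)$.
\end{definition}

The two picks of a reversal differ, so any $n-1$ items form a cover, and $\tau(c)\leq n-1$.

\section{Compromises on preference}\label{SEC:compromises}

The next two definitions restate Definitions~5--7 of \cite{Petralia2026} in terms of lists.

\begin{definition}
Let $\rhd$ be the order $x_1,\dots,x_n$, and let $0\leq i\leq n-1$. The \textit{$i$-th compromise} on $\rhd$ is the order
\[
\rhd_i\colon\quad x_{i+1},\,x_{i+2},\,\dots,\,x_n,\;\;x_i,\,x_{i-1},\,\dots,\,x_1 .
\]
In particular, $\rhd_0$ is $\rhd$.
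\end{definition}

\begin{definition}
Let $0\leq k\leq n-1$. A linear order $\rhd$ \textit{explains $c$ within $k$} if for each menu $A$ there is $i\in\{0,\dots,k\}$ with $c(A)=\max(A,\rhd_i)$. The \textit{compromise-based degree of irrationality} $\irr(c)$ is the least $k$ such that some linear order explains $c$ within $k$.\footnote{Petralia minimizes, over all orders $\rhd$ and all families of compromises on $\rhd$ that rationalize $c$, the largest index in the family. This is the same number, because a rationalizing family with largest index $k$ can be enlarged to $\{\rhd_0,\dots,\rhd_k\}$.}
\end{definition}

Since $x_m$ is first in $\rhd_{m-1}$, every order explains every choice within $n-1$. Hence the degree is well defined.

\section{Compromise-based degree of irrationality}\label{SEC:degree}

\subsection{Characterization and identification}

The characterization rests on the following property of the data.

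\begin{definition}[\citealt{Petralia2026}, Definition~8]\label{DEF:axiom}
Let $1\leq j\leq n-1$. A choice \textit{violates WARP under constant nonreciprocal selection of $j$ items} if
\begin{itemize}
\item[(i)] for every set $D$ of fewer than $j$ items, some reversal has no pick in $D$, and
\item[(ii)] there is a set $S$ of $j$ items such that
  \begin{itemize}
  \item[(a)] every reversal has a pick in $S$, and
  \item[(b)] every item of $S$ is a pick of some reversal whose other pick is outside $S$.
  \end{itemize}
\end{itemize}
\end{definition}

The second sentence of the next statement is Petralia's main theorem.

\begin{theorem}\label{THM:main}
Every choice $c\colon\X\to X$ satisfies $\irr(c)=\tau(c)$. For $1\leq j\leq n-1$, the equality $\irr(c)=j$ holds if and only if $c$ violates WARP under constant nonreciprocal selection of $j$ items.
\end{theorem}

\citet[Corollary~1]{Petralia2026} also exhibits $j!$ preferences attaining the degree $j$. The construction used for Theorem~\ref{THM:main} produces every preference that attains it.

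\begin{corollary}\label{COR:identification}
Let $0\leq k\leq n-1$. The order $x_1,\dots,x_n$ explains $c$ within $k$ if and only if $\{x_1,\dots,x_k\}$ is a cover and $x_m=c(\{x_m,\dots,x_n\})$ for every $m>k$. Consequently, if $\irr(c)=j$ and $c$ has $N$ covers of size $j$, then exactly $j!\,N$ orders explain $c$ within $j$.
\end{corollary}

In Example~\ref{EX:cover} the smallest covers are $\{w,x\}$, $\{w,y\}$, and $\{x,y\}$, so exactly six preferences attain the degree $2$.

\subsection{Minimal compromise}

The case $j=1$ recovers Corollary~2 and Theorem~2 of \cite{Petralia2026}.

\begin{corollary}\label{COR:minimal}
A choice $c$ has degree $1$ if and only if it has a reversal and some item $x^*$ is a pick of every reversal. In that case there are one or two such items, and the orders explaining $c$ within $1$ are exactly the following, one for each $x^*$: the item $x^*$ is first, and for distinct $y,z\neq x^*$, the item $y$ precedes $z$ if and only if $y$ is chosen from some menu that contains $z$ and omits $x^*$.
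\end{corollary}

\subsection{Maximal compromise}

\citet[Corollary~4 and Theorem~3]{Petralia2026} describes the choices of degree $n-1$, and shows that their fraction tends to one as $n$ grows. Covers give both facts, with a rate of convergence.

\begin{corollary}\label{COR:maximal}
Let $n\geq 2$. A choice has degree $n-1$ if and only if any two distinct items are the picks of some reversal. The fraction of choices on $X$ with degree $n-1$ is at least
\[
1-n(n-1)\exp\!\left(-2^{\,n-2}/n\right).
\]
\end{corollary}

\section{Relation with the literature}\label{SEC:literature}

\subsection{The original proof}

Two ideas in my proof come from \cite{Petralia2026}. One is that the compromises of index at most $k$ agree outside the top $k$ items, so no reversal has both picks there (his Lemmas~7 and~8). The other, from the ``if'' part of his proof, is to place the distinguished items on top, to use one compromise for each of them, and to use one more for all other selections. The simplification comes from three changes.

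First, Petralia obtains condition (ii)(b) from the optimality of a \textit{preference}. He moves an item down the order, in one of two ways, and checks case by case that every menu is still explained (his Lemmas~9--11). This is the longest part of his argument. I obtain (ii)(b) from the minimality of a \textit{set}, by deleting one of its elements. No preference is involved, and (ii)(b) turns out to follow from (i) and (ii)(a).

Second, I carry out the construction for an arbitrary cover, without assuming Definition~\ref{DEF:axiom}. It then serves both directions of the theorem, and the further rearrangement by which he proves condition (i) is not needed.

Third, he defines a revealed preference relation, checks by cases that it is asymmetric and transitive, and extends it by Szpilrajn's theorem. I write the order down as a list, so there are no order axioms to verify.

\subsection{Other related work}

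Ranking items by repeated choice from the remainder is a standard way to rationalize a choice that satisfies WARP. Using one order for all the menus from which a given item is chosen goes back to \cite{KRS2002}, who also prove that almost all choices attain the maximal value of their own index.

The number $\tau(c)$ is the vertex cover number of the graph on $X$ that joins the two picks of each reversal. In this language, (ii)(b) is the familiar fact that each vertex of a minimal vertex cover has a neighbor outside the cover. Related graph problems arise for the index of \cite{HM1985}, which is based on deleting as few observations as possible to restore consistency; see \cite{GK1996}, \cite{SSCD2014}, and \cite{BV2015}. There the vertices are observations, whereas here they are items. \cite{FN2024} count the items that are picks of some violation of WARP, that is, the non-isolated vertices of the graph above.

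\section{Concluding remarks}\label{SEC:conclusion}

The compromise-based degree of irrationality depends only on which pairs of items are the picks of a reversal, and it is the least number of items that meet all these pairs. As in \cite{Petralia2026}, every menu is assumed to be observed, and this assumption cannot simply be dropped. If the only observations are $c(\{x,y\})=x$, $c(\{y,z\})=y$, and $c(\{x,z\})=z$, then there is no reversal, yet no single order explains the data.

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Theorem~\ref{THM:main}.}

\smallskip
\noindent\textit{Step 1: $\tau(c)\leq\irr(c)$.}
Suppose that the order $\rhd$, listed as $x_1,\dots,x_n$, explains $c$ within $k$. Each of $\rhd_0,\dots,\rhd_k$ ranks the items $x_{k+1},\dots,x_n$ as $\rhd$ does. A reversal $(A,B)$ with both picks among these items would therefore give both $c(A)\rhd c(B)$ and $c(B)\rhd c(A)$. Hence $\{x_1,\dots,x_k\}$ is a cover.

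\smallskip
\noindent\textit{Step 2: $\irr(c)\leq\tau(c)$.}
Let $S=\{x_1,\dots,x_k\}$ be a cover of size $k\leq n-1$. Complete the list $x_1,\dots,x_k$ to an order $\rhd$ by setting, for $m=k+1,\dots,n$ in turn,
\[
B_m=X\setminus\{x_1,\dots,x_{m-1}\},\qquad x_m=c(B_m).
\]
Take any menu $A$. If $c(A)=x_h$ with $h\leq k$, then $c(A)=\max(A,\rhd_{h-1})$, since $x_h$ is first in $\rhd_{h-1}$. Otherwise $c(A)\in A\setminus S$. Let $x_m$ be the first item of $A\setminus S$ in the list, so that $x_m=\max(A,\rhd_k)$. Then $c(A)\in B_m$ and $c(B_m)=x_m\in A$. Neither of these items lies in the cover $S$, so $(A,B_m)$ is not a reversal, which forces $c(A)=x_m$. Thus $\rhd$ explains $c$ within $k$.

\smallskip
\noindent\textit{Step 3: Definition~\ref{DEF:axiom} holds if and only if $\tau(c)=j$.}
Condition (i) says that no cover has fewer than $j$ items, and (ii)(a) says that $S$ is a cover with $j$ items. It remains to see that every smallest cover $S$ satisfies (ii)(b). If $x\in S$, then $S\setminus\{x\}$ is not a cover, so some reversal has no pick in it. That reversal has a pick in $S$, which must be $x$. Its other pick differs from $x$, and so lies outside $S$.
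\qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{COR:identification}.}
The ``if'' part is Step~2. Conversely, let $\rhd$, listed as $x_1,\dots,x_n$, explain $c$ within $k$. By Step~1, $\{x_1,\dots,x_k\}$ is a cover. For $m>k$, each of $\rhd_0,\dots,\rhd_k$ selects $x_m$ from $\{x_m,\dots,x_n\}$, and hence so does $c$. The orders explaining $c$ within $j$ are thus in bijection with the ordered covers of size $j$, and there are $j!\,N$ of these.
\qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{COR:minimal}.}
By Theorem~\ref{THM:main}, the degree is $1$ if and only if the empty set is not a cover and some singleton $\{x^*\}$ is. This is the first claim. A reversal has only two picks, so at most two items can serve as $x^*$. By Corollary~\ref{COR:identification}, each of them heads exactly one order $\rhd$ explaining $c$ within $1$, and there are no other such orders. On menus omitting $x^*$ the orders $\rhd_0$ and $\rhd_1$ agree, so $c$ maximizes $\rhd$ there. Hence $y\rhd z$ whenever $y$ is chosen over $z$ in such a menu. Conversely, if $y,z\neq x^*$ and $y\rhd z$, then $c(\{y,z\})=y$.
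\qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{COR:maximal}.}
A superset of a cover is a cover. Thus $\tau(c)=n-1$ if and only if no set $X\setminus\{x,y\}$ with $x\neq y$ is a cover, that is, if and only if any two distinct items are the picks of some reversal. Theorem~\ref{THM:main} gives the first claim.

Now draw $c$ uniformly at random, so that the values $c(A)$ are independent and each is uniform on $A$. For an ordered pair $(x,y)$ of distinct items, the probability that $x$ is chosen from none of the $2^{n-2}$ menus containing both is at most
\[
(1-1/n)^{2^{n-2}}\leq\exp\!\left(-2^{\,n-2}/n\right).
\]
If none of these $n(n-1)$ events occurs, then any two distinct items are the picks of a reversal. The union bound gives the second claim.
\qed

\end{document}
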